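# A COUPLING PROOF OF THE WASSERSTEIN INVERSE BOUND FOR LOCATION-SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that the $L^1$ distance between two multivariate Laplace mixtures dominates the fourth power of the quadratic Wasserstein distance between their mixing measures, in every dimension. Existing proofs take a dual transport potential, extend or localise it, smooth it, and estimate its derivatives. We give a proof of about ten lines that uses one coupling and one algebraic identity, with no duality and no derivative. The constant is better than the original one and has the optimal order in the dimension. The same coupling handles kernels with higher-order PDE inversion. A separate short argument lowers the Laplace exponent from four to two without any regularity hypothesis, and explicit examples show that two is optimal.

## 1 INTRODUCTION

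An inverse bound says that mixing measures far apart produce mixture densities far apart. Let $P,P'$ be probability measures on the closed ball $B=B(0,R)\subset\mathbb R^d$, let $f$ be a probability density, and write

$$W:=W_2(P,P')\le 2R,\qquad V:=\|P*f-P'*f\|_1 .$$

Anonymous (2026), which we call the source paper, certifies separation of conditional mixture models. Its Theorem 1 states that, for the multivariate Laplace kernel,

$$V\ \ge\ C_d\,W^4. \tag{1}$$

Its Theorem 2 extends this to $V\ge C_d(\beta)W^{2\beta}$ for kernels inverted by a differential operator of order $\beta$. We reprove both theorems in full.

**(i) A coupling proof.** Add a little noise to $P$ and $P'$, and couple the noisy samples so that they agree as often as possible. When they agree, the latent points are close. If the noise is itself Laplace, an exact identity bounds the probability of disagreement in terms of $V$. These two observations prove (1), and Sections 3.1 and 3.2 contain the complete argument.

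**(ii) The optimal exponent.** The source paper leaves the sharpness of (1) open, and reaches exponent 2 only when the Brenier potential is $C^{1,1}$. An inf-convolution makes that hypothesis unnecessary. This part is a supplement and is not used in (i).

**Contributions.**

- A proof of (1) without duality, with constant $[64R^2(R^2+\operatorname{tr}\Sigma)]^{-1}$, and its order-$\beta$ version (Theorems 1 and 2).
- An unconditional quadratic bound for the Laplace kernel, and exponent $\max\{2,\beta\}$ in general (Theorems 3 and 4).
- Examples showing that these last exponents, and the order of the Laplace constants, are optimal (Proposition 1).

## 2 RELATED WORK AND BACKGROUND

**Dual proofs.** Bariletto et al. (2026) introduce the PDE inversion condition. Their Theorem 8 gives $V\gtrsim W_1(P,P')^2$ for the Laplace kernel, and also covers unequal scales. They extend a Kantorovich–Rubinstein witness to $\mathbb R^d$, approximate it by a regular function, and apply the inversion operator. Followed by $W_2^2\le 2RW_1$, this is the simplest earlier route to (1) that we know. The source paper records that route and gives a parallel argument with a Brenier potential.

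**Smoothing proofs.** Comparing $P$ and $P'$ after adding small noise is the method of Nguyen (2013, Theorem 2), whose exponent depends on $d$. On the line, Gao & van der Vaart (2016, Lemma 7) obtain exponent $\beta+2$ for $W_2$, with a logarithmic loss and with Hellinger distance in place of $V$. Rousseau & Scricciolo (2024) develop the method for $W_1$ against the $L^1$ distance. Our Lemma 1 is this smoothing step combined with the usual maximal-coupling bound (compare Villani, 2009, Theorem 6.15), and we do not claim its idea. Our observation is that a suitable choice of noise replaces the Fourier estimates and tail truncations by an identity. That identity is the classical self-decomposability of the Laplace law (Kotz et al., 2001), or equivalently the resolvent equation of Brownian motion.

**Smooth witnesses.** Lemma 2 is a variant, with bounded test functions, of the inequality $W_2^2\le4Z_2$ for the second Zolotarev distance. That inequality is due to Rio (2009) on the line and to Bołbotowski & Bouchitté (2025) in all dimensions. We prove the variant directly with the sup-inf convolution of Lasry & Lions (1986). Bernard (2010) uses the same device to insert a $C^{1,1}$ function between two given functions.

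**Kernels and notation.** Put $Q=P-P'$ and $g=Q*f$, so that $V=\|g\|_1$. For positive definite $\Sigma$, the Laplace kernel $f_\Sigma$ is the density of $\sqrt E\,Z$, where $E\sim\mathrm{Exp}(1)$ and $Z\sim N(0,\Sigma)$ are independent. Thus

$$\hat f_\Sigma(\xi)=\big(1+\tfrac12\xi^\top\Sigma\xi\big)^{-1},\qquad \int\|x\|^2f_\Sigma(x)\,dx=\operatorname{tr}\Sigma .$$

A kernel admits *order-$\beta$ inversion* if $Tf=\delta_0$ in distributions for some $T=\sum_{|\nu|\le\beta}c_\nu\partial^\nu$ with real constant coefficients. Equivalently, $T(P*f)=P$ for every $P$. Evaluating Fourier transforms at zero gives $c_0=1$. For the Laplace kernel, $\beta=2$ and $T_\Sigma=\mathrm{Id}-\frac12\Sigma:\mathrm{Hess}$.

We fix an even, smooth probability density $\eta$ supported in the unit ball, and set $\eta_\varepsilon(x)=\varepsilon^{-d}\eta(x/\varepsilon)$. All our lower bounds are trivial when $W=0$, so the proofs assume $W>0$.

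## 3 METHOD

### 3.1 A COUPLING THROUGH NOISY SAMPLES

We use one textbook fact. Two probability densities $p,p'$ have a *maximal coupling* $(Y,Y')$, for which $\Pr(Y\ne Y')=\frac12\|p-p'\|_1$. It is obtained by placing the common mass $\min(p,p')$ on the diagonal.

**Lemma 1 (Noisy coupling).** *For every probability density $k$ on $\mathbb R^d$,*

$$W^2\ \le\ 4\int\|x\|^2k(x)\,dx\ +\ 2R^2\,\|Q*k\|_1 .$$

*Proof.* Let $(Y,Y')$ be a maximal coupling of $P*k$ and $P'*k$. Given this pair, draw $\theta$ from the posterior $k(Y-\theta)P(d\theta)/(P*k)(Y)$, and draw $\theta'$ likewise from $Y'$ and $P'$. Then $\theta\sim P$, $\theta'\sim P'$, and each of $Y-\theta$ and $Y'-\theta'$ has density $k$. Take expectations in

$$\|\theta-\theta'\|^2\le 2\|Y-\theta\|^2+2\|Y'-\theta'\|^2+4R^2\,\mathbf 1\{Y\neq Y'\}.\qquad\square$$

### 3.2 THE INVERSE BOUNDS

**Theorem 1 (Quartic inverse bound).** *For the Laplace kernel $f=f_\Sigma$ in any dimension, and all $P,P'$ supported in $B$,*

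$$V\ \ge\ \frac{W^4}{64R^2\,(R^2+\operatorname{tr}\Sigma)} .$$

*Proof.* For $0<t\le1$,

$$t\,f_{t\Sigma}=f_\Sigma-(1-t)\,f_\Sigma*f_{t\Sigma}, \tag{2}$$

because on the Fourier side, with $s=\frac12\xi^\top\Sigma\xi$, this reads $\frac{t}{1+ts}=\frac1{1+s}-\frac{1-t}{(1+s)(1+ts)}$. Convolving (2) with $Q$ gives $t\|Q*f_{t\Sigma}\|_1\le2V$. Lemma 1 with $k=f_{t\Sigma}$ therefore yields

$$W^2\le4t\operatorname{tr}\Sigma+4R^2V/t .$$

Take $t=W^2/[8(R^2+\operatorname{tr}\Sigma)]\le\frac12$. The first term is then at most $W^2/2$, and rearranging proves the claim. $\square$

*Remark 1 (Comparison with the dual proofs).* Both earlier routes need a duality theorem, a globally controlled version of the witness, an approximation estimate, and a bound on the second derivatives of the approximant. The direct route also needs the convex structure of the Brenier potential. None of these appears above. Since $\operatorname{tr}\Sigma\le d\lambda_{\max}$, the constant is uniform over scale matrices with eigenvalues at most $\lambda_{\max}$. It exceeds the source paper's explicit constant for all parameter values (Appendix C).

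**Theorem 2 (Order-$\beta$ inverse bound).** *If $f$ admits order-$\beta$ inversion with $\beta\ge1$, there is $C=C(T,\beta,R,d)>0$ such that $V\ge C\,W^{2\beta}$ for all $P,P'$ supported in $B$.*

*Proof.* Let $\beta\ge2$ and put $K=\sum_\nu|c_\nu|R^{\beta-|\nu|}\|\partial^\nu\eta\|_1$. Since $Q=Tg$, for $0<\varepsilon\le R$ we have

$$\|Q*\eta_\varepsilon\|_1=\|g*T\eta_\varepsilon\|_1\le K\varepsilon^{-\beta}V .$$

Lemma 1 gives $W^2\le4\varepsilon^2+2R^2K\varepsilon^{-\beta}V$. Taking $\varepsilon=W/4$ and using $W\le2R$,

$$V\ \ge\ \frac{W^{\beta+2}}{4^{\beta+1}KR^2}\ \ge\ \frac{W^{2\beta}}{4^{\beta+1}KR^2(2R)^{\beta-2}} .$$

For $\beta=1$ no smoothing is needed. Here $\hat f(\xi)=(1+iv\cdot\xi)^{-1}$ for some vector $v$. As $\hat f$ vanishes at infinity, $d=1$. Integrating $Q=g+vg'$ gives $Q((-\infty,x])=\int_{-\infty}^xg+vg(x)$ almost everywhere, where the integration constant is zero because $g\in L^1$. Also $|\int_{-\infty}^xg|\le V/2$, because $\int g=0$. Hence

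$$W^2\le2R\,W_1(P,P')=2R\int_{-R}^R\big|Q((-\infty,x])\big|\,dx\le2R(R+|v|)\,V.\qquad\square$$

This completes the proof of Theorems 1 and 2 of the source paper.

### 3.3 THE OPTIMAL EXPONENT

Lemma 1 charges the full diameter whenever the noisy samples disagree. A dual argument avoids this loss if its witness has a bounded Hessian, and such witnesses always exist. Let $\mathcal H$ be the set of smooth $h:\mathbb R^d\to\mathbb R$ that have bounded derivatives of every order and satisfy

$$|h|\le2R^2,\qquad -4\,\mathrm{Id}\preceq\mathrm{Hess}\,h\preceq4\,\mathrm{Id}.$$

**Lemma 2 (Smooth witnesses).** *For $P,P'$ supported in $B$, $\ W^2\le\sup_{h\in\mathcal H}\int h\,dQ$.*

**Theorem 3 (Unconditional quadratic bound).** *For Laplace kernels and all $P,P'$ supported in $B$,*

$$W^2\ \le\ 2(R^2+\operatorname{tr}\Sigma)\,\|P*f_\Sigma-P'*f_{\Sigma'}\|_1+2\|\Sigma-\Sigma'\|_{\rm tr}.$$

*In particular, $V\ge W^2/[2(R^2+\operatorname{tr}\Sigma)]$ when $\Sigma'=\Sigma$.*

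*Proof idea.* For equal scales, $\int h\,dQ=\int(T_\Sigma h)\,g$, and $|T_\Sigma h|\le2R^2+2\operatorname{tr}\Sigma$ on $\mathcal H$.

**Theorem 4 (Latent and output bounds).** *Let $f$ admit order-$\beta$ inversion, and let $\mu,\mu'$ be the laws with densities $P*f,P'*f$. There is $c=c(T,\beta,R,d)>0$ such that, for all $P,P'$ supported in $B$,*

$$V\ge c\,W^{\max\{2,\beta\}},\qquad W_1(\mu,\mu')\ge c\,W^{\beta+1}.$$

Appendix A proves all three statements. The output bound does not pass through a density-to-output bridge.

### 3.4 THE BOUNDS SIDE BY SIDE

Table 1: Comparison with the source paper. Orders in $d$ are for fixed $R$ and $\lambda_{\max}$.

| Lower bound on | Source paper | This paper |
|---|---|---|
| $V$, Laplace, quartic | $W^4$, constant of order $d^{-3/2}$ (Thm 1) | $W^4$, constant of order $d^{-1}$ (Thm 1) |
| $V$, order $\beta$ | $W^{2\beta}$ (Thm 2) | $W^{2\beta}$ (Thm 2), improved to $W^{\max\{2,\beta\}}$ (Thm 4) |
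| $V$, Laplace, quadratic | needs a $C^{1,1}$ potential (Thm 3) | unconditional (Thm 3) |
| $V$, unequal Laplace scales | $W^4$ with slack (Thm 4) | $W^2$ with slack (Thm 3) |
| $W_1(\mu,\mu')$, Laplace | $W^6$ (Cor. 2) | $W^3$ (Thm 4) |

The source paper presents $2\beta$ and $d^{-3/2}$ as limits of its own proof template, so these improvements do not contradict it.

## 4 SHARPNESS

The source paper probes sharpness numerically. The following exact statements, proved in Appendix B, settle the question.

**Proposition 1 (Matching examples).**

*(a) For every $d,R,\Sigma$ there are $P,P'$ supported in $B$ with $W=R$ whose Laplace mixtures satisfy $V\le4R^2/(R^2+\operatorname{tr}\Sigma)$. Hence the equal-scale constants of Theorems 1 and 3 are optimal up to factors $256$ and $8$, respectively.*

*(b) If $T$ has order exactly $\beta$, neither exponent in Theorem 4 can be lowered.*

Theorem 3 also explains why the source paper's three Laplace constructions all stop at $V\asymp W^2$. With $R$ and $\Sigma$ fixed, no family has $V=o(W^2)$.

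## 5 LIMITATIONS

**The shortest proof is not the sharpest.** The coupling gives the stated quartic theorem. Exponent 2 requires Lemma 2, which uses Kantorovich duality.

**Scope.** We keep the hypotheses of bounded support and finite-order inversion, so Gaussian kernels are excluded. Only the Laplace constants in Theorems 1 and 3 are shown to have optimal order. The source paper's moment certificate and density-to-output bridges are separate propositions, which we neither use nor reprove.

## 6 CONCLUSION

The quartic inverse bound follows from a maximal coupling and the self-decomposability of the Laplace law. This argument already gives the correct dependence on dimension. The optimal exponent is two, and it holds for all mixing measures on a ball, including atomic ones.

## A PROOFS OF THE SHARP BOUNDS

### A.1 Proof of Lemma 2 (smooth witnesses)

Kantorovich duality (Villani, 2009, Theorem 5.10) states that $W^2$ is the supremum of $\int\varphi\,dP-\int\psi\,dP'$ over continuous $\varphi,\psi$ on $B$ with $\varphi(x)-\psi(y)\le\|x-y\|^2$. Fix such a pair. Add a common constant so that $\min\psi=-2R^2$, which forces $\varphi\le2R^2$. On $\mathbb R^d$ define

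$$a(w)=\max\Big\{-2R^2,\ \max_{x\in B}\big[\varphi(x)-\|x-w\|^2\big]\Big\},\qquad h(z)=\inf_{w\in\mathbb R^d}\big[a(w)+2\|z-w\|^2\big].$$

**Size and position.** We have $-2R^2\le h\le a\le2R^2$, and $a\le\psi$ on $B$. For $z\in B$, the inequality $a(w)\ge\varphi(z)-\|z-w\|^2$ gives $h(z)\ge\varphi(z)$. So $\varphi\le h\le\psi$ on $B$, and

$$\int\varphi\,dP-\int\psi\,dP'\le\int h\,dQ .$$

**Curvature.** The function $h(z)-2\|z\|^2$ is an infimum of affine functions, hence concave. In particular $h$ is continuous. The function $a(w)+\|w\|^2$ is a maximum of convex functions. Therefore

$$h(z)+2\|z\|^2=\inf_w\big[a(w)+\|w\|^2+\|2z-w\|^2\big]$$

is a partial infimum of a jointly convex function, hence convex.

Convolution with $\eta_\varepsilon$ preserves both curvature properties and the bound $|h|\le 2R^2$. Thus $h*\eta_\varepsilon\in\mathcal H$. These functions converge to $h$ uniformly on $B$ as $\varepsilon\to0$, which proves the lemma. $\square$

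### A.2 Proof of Theorem 3 (quadratic bound)

Let $T^*$ be the formal adjoint of $T$. If $h$ is smooth, and $h$ and all its derivatives are bounded, then

$$\int h\,dP=\int(T^*h)\,(P*f)\,dx. \tag{3}$$

Indeed, test $T(P*f)=P$ against $h\,\chi(\cdot/n)$, where $\chi\in C_c^\infty$ equals 1 near the origin, and let $n\to\infty$ by dominated convergence.

Put $p=P*f_\Sigma$ and $p'=P'*f_{\Sigma'}$. The Laplace operators are self-adjoint, so for $h\in\mathcal H$ equation (3) gives

$$\int h\,dQ=\int\big(h-\tfrac12\Sigma:\mathrm{Hess}\,h\big)(p-p')+\tfrac12\int\big((\Sigma'-\Sigma):\mathrm{Hess}\,h\big)\,p' .$$

Now use $|h|\le2R^2$ and $|A:\mathrm{Hess}\,h|\le4\|A\|_{\rm tr}$, and apply Lemma 2. $\square$

### A.3 Proof of Theorem 4 (latent and output bounds)

Let $h\in\mathcal H$. For a unit vector $e$, Taylor's formula gives

$$|h(z+Re)-h(z-Re)-2R\,\partial_eh(z)|\le4R^2,$$

so $\|\nabla h\|\le4R$. All derivatives of order at most two are thus bounded uniformly over $\mathcal H$.

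Put $h_\varepsilon=h*\eta_\varepsilon$ with $0<\varepsilon\le R$. Since $\eta$ is even, Taylor's formula also gives $|h_\varepsilon-h|\le2\varepsilon^2$. In each derivative of $h_\varepsilon$, place up to two differentiations on $h$ and the rest on $\eta_\varepsilon$. With $C=C(T,\beta,R,d)$, this yields

$$\|T^*h_\varepsilon\|_\infty\le C\varepsilon^{-(\beta-2)_+},\qquad \mathrm{Lip}(T^*h_\varepsilon)\le C\varepsilon^{-(\beta-1)} .$$

By (3), $\int h\,dQ\le4\varepsilon^2+\int T^*h_\varepsilon\,d(\mu-\mu')$. Lemma 2 then gives

$$W^2\le4\varepsilon^2+C\min\big\{\varepsilon^{-(\beta-2)_+}V,\ \varepsilon^{-(\beta-1)}W_1(\mu,\mu')\big\}.$$

Taking $\varepsilon=W/4$ proves both bounds. $\square$

## B PROOF OF PROPOSITION 1

**(a) Constants.** Let $(X_s)$ be Brownian motion started at 0 with $\operatorname{Cov}X_s=s\Sigma$, and let $\tau$ be its hitting time of $\partial B$. Optional stopping for the martingale $\|X_s\|^2-s\operatorname{tr}\Sigma$ gives $\mathbb E\tau=R^2/\operatorname{tr}\Sigma$. Take $P=\delta_0$ and let $P'$ be the law of $X_\tau$, so that $W=R$.

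Let $E\sim\mathrm{Exp}(1)$ be independent of $X$. Then $X_E$ has density $P*f_\Sigma$. By the strong Markov property, $X_{\tau+E}$ has density $P'*f_\Sigma$. Given the path $X$, the densities of the times $E$ and $\tau+E$ are at $L^1$ distance $2(1-e^{-\tau})$. Evaluating the path at these times and averaging over paths cannot increase that distance. Hence

$$V\le2\,\mathbb E(1-e^{-\tau})\le2\min\Big\{1,\frac{R^2}{\operatorname{tr}\Sigma}\Big\}\le\frac{4R^2}{R^2+\operatorname{tr}\Sigma}.$$

**(b) Exponents.** Take $P=\delta_0$ and $P'=(1-\varepsilon)\delta_0+\varepsilon\delta_x$ with $\|x\|=R$. Then $W^2=\varepsilon R^2$ and $V\le2\varepsilon$, so the exponent for $V$ is at least 2.

Next fix a nonzero real $u\in C_c^\infty$ supported in $B$ with $\int u=0$. For $0\le\varepsilon\le1$ put

$$q_\varepsilon=\sum_\nu c_\nu\,\varepsilon^{\beta-|\nu|}\,\partial^\nu u,\qquad m_\varepsilon=\tfrac12\|q_\varepsilon\|_1 .$$

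Each $q_\varepsilon$ has integral zero, and $q_\varepsilon\to q_0$ in $L^1$ as $\varepsilon\to0$. Moreover $q_0\ne0$, because $\hat q_0$ is $\hat u$ times a nonzero polynomial.

For small $\varepsilon>0$, let $P,P'$ be the images under $x\mapsto\varepsilon x$ of the probability densities $q_\varepsilon^+/m_\varepsilon$ and $q_\varepsilon^-/m_\varepsilon$. On $B$, convergence in $L^1$ implies convergence in $W_2$, so

$$W/\varepsilon\to W_2(q_0^+/m_0,\ q_0^-/m_0)>0 .$$

With $u_\varepsilon=\varepsilon^{-d}u(\cdot/\varepsilon)$ we have $Q=\varepsilon^\beta Tu_\varepsilon/m_\varepsilon$. Since $Tf=\delta_0$, it follows that $g=\varepsilon^\beta u_\varepsilon/m_\varepsilon$, and so $V=O(\varepsilon^\beta)$. Leaving the common mass of $\mu,\mu'$ in place and moving the rest through the origin gives

$$W_1(\mu,\mu')\le\int\|x\|\,|g(x)|\,dx=O(\varepsilon^{\beta+1}).$$

The two exponents are therefore at least $\beta$ and $\beta+1$. $\square$

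## C COMPARISON WITH THE ORIGINAL CONSTANTS

This appendix checks that Theorems 1 and 2 have the full strength of the originals. No proof above depends on it.

**The quartic constant.** In the notation of its Appendices A.2 and B.4, the source paper obtains

$$C_d=\min\Big\{\frac1{32C_{\rm op}C_0},\ \frac{C_0}{32C_{\rm op}R^4}\Big\},\qquad C_{\rm op}\ge\tfrac{15}2R^2+\tfrac12c_\chi d\lambda_{\max},$$

where $c_\chi=1+8C_1+\frac{15}2C_2$. Its cutoff falls from 1 to 0 over a distance $R$, so $C_1\ge1$ and $c_\chi\ge9$. Bounding the minimum by the geometric mean gives

$$C_d\le\frac1{32C_{\rm op}R^2}\le\frac1{144R^2(R^2+d\lambda_{\max})}.$$

This is smaller than the constant in our Theorem 1.

**Uniformity at order $\beta$.** The source paper's Assumption 5 consists of order-$\beta$ inversion and an adjoint estimate with constant $C_{\rm op}$. Our Theorem 2 uses only the inversion. For $P=P'=\delta_0$ and $\Lambda=1$, the adjoint estimate reads $\|T^*u\|_\infty\le2C_{\rm op}$ for a fixed nonzero $u\in C_c^\infty$. By the Fourier transform, $T\mapsto\|T^*u\|_\infty$ is a norm on the finite-dimensional space of operators of order at most $\beta$. So $C_{\rm op}$ bounds all the coefficients $c_\nu$ up to a fixed factor. Our constant is therefore uniform over any family of kernels sharing one $C_{\rm op}$, as the original is.
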